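# THE TILING THEOREM FOR FOURIER FRAMES AT AND BEYOND THE CRITICAL BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $E\subseteq\mathbf R^d$ be a symmetric convex body with polar set $E^*$, and let $\Lambda$ be a uniformly discrete set such that $\Lambda+E^*$ is the whole space. By the theorem of Beurling and of Benedetto and Wu, $\Lambda$ is a Fourier frame for $PW_{rE}$ when $r<1/4$. We prove that this theorem extends to $r=1/4$ if and only if $E^*$ has no facet. In that case it extends to some $r>1/4$ depending only on $E$ and on the separation constant $\delta$ of $\Lambda$. If $d\ge2$ and the boundary of $E^*$ is $C^2$ with positive curvature, the supremum of the admissible $r$ is $1/4+\Gamma_E\delta^2/16+o(\delta^2)$ as $\delta\to0$, where $\Gamma_E>0$ is a packing-covering constant. For the disc the supremum is $1/4+\delta^2/64+o(\delta^2)$.

## 1. INTRODUCTION

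We shall determine the convex spectra for which the constant $1/4$ in the tiling theorem of Benedetto and Wu [3] can be improved. That theorem goes back to Beurling's work on balayage [4]. It concerns uniformly discrete sets $\Lambda$ with the tiling property $\Lambda+E^*=\hat{\mathbf R}^d$, where the translates of $E^*$ may overlap, and it gives a Fourier frame for $PW_{rE}$ when $r<1/4$.

Olevskii and Ulanovskii [9] found an elementary proof. Adcock, Gataric and Hansen [1] replaced separation by weights, and Adcock, Gataric and Romero [2] obtained explicit frame bounds for every $r<1/4$. None of these results reaches $r=1/4$, and the constant is usually described as sharp. Two examples support this description. The one in [3] is uniformly discrete, but $E$ is a square. The one in [9, Proposition 4.1] works for every $E$, but $\Lambda$ is a union of hyperplanes.

We show that, under the hypotheses of [3], the only obstruction is a flat piece of the boundary of $E^*$. If $E^*$ has no facet, the conclusion holds at $r=1/4$ and beyond. This covers Euclidean balls in every dimension $d\geq2$, including the disc used in spiral MRI. If $E^*$ has a facet, the conclusion can fail already at $r=1/4$. For smooth, positively curved $E^*$ we also find the exact leading term of the gain as the separation constant tends to zero. To our knowledge both results are new. The proofs use compactness, so they give neither numerical frame bounds nor a numerical gain for a fixed separation constant.

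We use Beurling's method of weak limits [5]. From [9] we take the comparison of a signal with a cosine along lines through its maximum, and the passage from the supremum norm to the $L^2$ norm. The new work is the analysis of equality, and of near equality, in that comparison.

Section 2 reduces the frame problem to one about bounded signals. Section 3 contains the main theorem, and Section 4 gives examples. The size of the gain is computed in Section 5.

## 2. FRAMES AND BOUNDED SIGNALS

Throughout, $E\subseteq\mathbf R^d$ is compact, convex, symmetric about the origin, and has non-empty interior. Its polar set $E^*$ is the unit ball of the norm
$$h(\gamma)=\max_{x\in E}x\cdot\gamma,\qquad \gamma\in\hat{\mathbf R}^d .$$
A *facet* of $E^*$ is a $(d-1)$-dimensional intersection of $E^*$ with a supporting hyperplane. A set is *$\delta$-separated* if its points are at mutual Euclidean distance at least $\delta$. It is *uniformly discrete* if this holds for some $\delta>0$. The space $PW_S$ consists of the functions $\int_SF(x)e^{-2\pi ix\cdot\gamma}dx$ with $F\in L^2(S)$.

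**Definition 1** *A set $\Lambda$ is a* Fourier frame *for $PW_S$ if there are $0<A\le B<\infty$ such that*
$$\forall\,\phi\in PW_S,\qquad A\|\phi\|_2^2\le\sum_{\lambda\in\Lambda}|\phi(\lambda)|^2\le B\|\phi\|_2^2 .$$
*Let $\mathcal T_\delta$ be the family of $\delta$-separated sets with $\Lambda+E^*=\hat{\mathbf R}^d$, and put*
$$r_E(\delta)=\sup\{r>0:\ \text{every }\Lambda\in\mathcal T_\delta\text{ is a Fourier frame for }PW_{rE}\}\in[0,\infty].$$

We use the following classical facts; see [6], [10] and [9, Theorem A].

- (Paley–Wiener) $PW_{rE}$ consists of the entire functions that are square integrable on $\hat{\mathbf R}^d$ and satisfy $|\phi(\gamma+i\eta)|\le Ce^{2\pi rh(\eta)}$ for some $C$.
- (Phragmén–Lindelöf) For any entire function with such a bound, $C$ may be taken to be its supremum on $\hat{\mathbf R}^d$.
- (Bernstein) If $g$ is entire and $|g(z)|\le e^{\beta|\operatorname{Im}z|}$ on $\mathbf C$, then $|g^{(k)}|\le\beta^k$ on $\mathbf R$.
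- (Plancherel–Pólya) For bounded $S$, all $\delta$-separated sets have a common upper frame bound.

Let $\mathcal B$ be the set of entire functions $f$ that are real on $\hat{\mathbf R}^d$ and satisfy $|f(\gamma+i\eta)|\le e^{h(\eta)}$. This set is compact under locally uniform convergence, and the derivatives of any fixed order of its elements are uniformly bounded on $\hat{\mathbf R}^d$.

Every sequence of $s$-separated sets has a subsequence converging *weakly* to an $s$-separated, possibly empty, set. This means that the distance functions converge at every point. Covering properties pass to weak limits.

**Definition 2** *A* $(\rho,s)$-pair *$(f,\Lambda)$ consists of $f\in\mathcal B$ and an $s$-separated set $\Lambda$ such that*
$$f(0)=1,\qquad f|_\Lambda=0,\qquad \Lambda+\rho E^*=\hat{\mathbf R}^d .$$

**Lemma 3** *Let $r,\delta>0$ and $\rho=2\pi r$.*

*(a) If there is no $(\rho,\rho\delta)$-pair, then for some $r'>r$ all sets in $\mathcal T_\delta$ are Fourier frames for $PW_{r'E}$ with common frame bounds. In particular, $r_E(\delta)>r$.*

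*(b) If there is a $(\rho,\rho\delta)$-pair, then $r_E(\delta)\le r$.*

*Proof.* (a) We claim that there are $r_1>r$ and $C$ such that $\|\phi\|_\infty\le C\sup_\Lambda|\phi|$ for all $\phi\in PW_{r_1E}$ and $\Lambda\in\mathcal T_\delta$. Otherwise, after translation and normalization, there are $r_n\downarrow r$, $\Lambda_n\in\mathcal T_\delta$ and $\phi_n\in PW_{r_nE}$ with
$$\phi_n(0)=\|\phi_n\|_\infty=1,\qquad \sup_{\Lambda_n}|\phi_n|\to0 .$$
The functions $\operatorname{Re}\phi_n(\gamma/(2\pi r_n))$ extend to elements of $\mathcal B$. A subsequential limit of these functions and of the sets $2\pi r_n\Lambda_n$ is a $(\rho,\rho\delta)$-pair. This proves the claim.

We now argue as in [9, Theorem 2.1]. Take $r<r'<r_1$ and $\psi\in PW_{(r_1-r')E}$ with $\psi(0)=1$. For $\phi\in PW_{r'E}$, the claim applied to $\phi\,\psi(\cdot-\gamma)$ gives
$$|\phi(\gamma)|^2\le C^2\sum_{\lambda\in\Lambda}|\phi(\lambda)|^2|\psi(\lambda-\gamma)|^2 .$$
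Integration in $\gamma$ yields the lower frame bound.

(b) Let $(f,\Lambda)$ be such a pair and let $r'>r$. With $\psi\in PW_{(r'-r)E}$ and $\psi(0)=1$, the function $f(\rho\gamma)\psi(\gamma)$ is a non-zero element of $PW_{r'E}$. It vanishes on $\rho^{-1}\Lambda\in\mathcal T_\delta$. ∎

Set $\omega_j=1/(4j^2-1)$ for $j\ne0$, so that $\sum_{j\ne0}\omega_j=1$.

**Lemma 4** *Let $g$ be entire and real on $\mathbf R$, with $|g(z)|\le Ce^{|\operatorname{Im}z|}$. Put $\Delta_j=1-(-1)^jg(j\pi)$.*

*(a) If $g$ vanishes on $\pi\mathbf Z$, then $g(z)=g'(0)\sin z$.*

*(b) If $C=1$, then $\Delta_j\ge0$ and*
$$g(\pi/2)+g(-\pi/2)=\frac4\pi\Big(\sum_{j\ne0}\omega_j\Delta_j-\Delta_0\Big).\tag{1}$$

*(c) If $C=1$ and $g(0)=1$, then*
$$g(z)-\cos z=z\sin z\sum_{j\ne0}\frac{\Delta_j}{j\pi(j\pi-z)}.\tag{2}$$

*Proof.* The classical sampling theorem, applied to $(g(z)-g(0))/z$, gives Valiron's formula
$$g(z)=\sin z\Big(g'(0)+\frac{g(0)}z+\sum_{j\ne0}\frac{(-1)^jg(j\pi)\,z}{j\pi(z-j\pi)}\Big).$$
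Part (a) is immediate. For (b), add the values at $\pm\pi/2$. For (c), note that $g'(0)=0$ and subtract the same formula for $\cos z$. ∎

If $f\in\mathcal B$ and $f(0)=1$, we write $H_f(v,w)=-\partial_v\partial_wf(0)$. This form is positive semidefinite, since $f$ has a maximum at $0$. We call $u$ an *extremal direction* of $f$ if $h(u)=1$ and $f(tu)=\cos t$ for all $t$.

**Lemma 5** *Let $f\in\mathcal B$ and $f(0)=1$. Then $H_f(w,w)\le h(w)^2$ for all $w$, and $f$ has no zero in $\{h<\pi/2\}$. If $h(u)=1$, each of the conditions $f(\pi u/2)=0$ and $H_f(u,u)=1$ is equivalent to $u$ being an extremal direction.*

*Proof.* Apply (2) to $g(z)=f(zu)$, where $h(u)=1$. Every term is non-negative for $0<z\le\pi/2$, and $g''(0)+1=2\sum_{j\neq0}\Delta_j/(j\pi)^2$. Thus $g\ge\cos$ on $[0,\pi/2]$ and $-g''(0)\le1$. Each of the two stated conditions holds exactly when all the $\Delta_j$ vanish. ∎

## 3. THE TILING THEOREM

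The following is Theorem 9 of Benedetto and Wu [3]; see also [4] and [9, Corollary 4.1]. It is recovered from Lemmas 3 and 5, since there is no pair with $\rho<\pi/2$.

**Theorem 6** *If $\Lambda$ is uniformly discrete, $\Lambda+E^*=\hat{\mathbf R}^d$ and $r<1/4$, then $\Lambda$ is a Fourier frame for $PW_{rE}$.*

Our main result settles the endpoint for every $E$.

**Theorem 7** *Let $E\subseteq\mathbf R^d$ be compact, convex and symmetric about the origin, with non-empty interior. The following are equivalent.*

*(a) $E^*$ has no facet.*

*(b) Every uniformly discrete set $\Lambda$ with $\Lambda+E^*=\hat{\mathbf R}^d$ is a Fourier frame for $PW_{E/4}$.*

*(c) For every $\delta>0$ there is $r>1/4$ such that every $\delta$-separated set $\Lambda$ with $\Lambda+E^*=\hat{\mathbf R}^d$ is a Fourier frame for $PW_{rE}$, with frame bounds depending only on $E$ and $\delta$.*

Clearly (c) implies (b). That (a) implies (c) follows from Lemma 3(a), with $r=1/4$, and Proposition 9 below. Example 10 shows that (b) implies (a).

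An extremal direction of $f$ produces a whole row of maxima of $|f|$. The next lemma compares the Hessians along this row.

**Lemma 8** *Let $u$ be an extremal direction of $f\in\mathcal B$, and put $f^{(k)}=(-1)^kf(\cdot+k\pi u)$. If $h(u-\tau w)\le1$ for some $\tau>0$, then*
$$\inf_{k\in\mathbf Z}H_{f^{(k)}}(w,w)\le H_f(u,w)\,h(w).$$

*Proof.* Write $a=H_f(u,w)$ and $\beta=h(w)$. The function $t\mapsto\partial_wf(tu)$ vanishes on $\pi\mathbf Z$, where $|f|$ is maximal. By Lemma 4(a) it equals $-a\sin t$. Hence $H_{f^{(k)}}(u,w)=a$ for all $k$.

Let $F\in\mathcal B$ be a subsequential limit of the averages $n^{-1}\sum_{k=1}^nf^{(k)}$. Then $F(0)=1$, $F(\cdot+\pi u)=-F$, and
$$H_F(u,w)=a,\qquad H_F(w,w)\ge\inf_kH_{f^{(k)}}(w,w).$$
Lemma 4(a), applied to the difference of the two sides, shows that
$$F(\gamma+tu)=F(\gamma)\cos t+\partial_uF(\gamma)\sin t .$$
Consequently $\Phi=F-i\partial_uF$ satisfies $\Phi(\gamma+tu)=e^{it}\Phi(\gamma)$, and this identity extends to complex arguments. For real $\gamma$ we have $|\Phi(\gamma)|=\max_t|F(\gamma+tu)|\le1$. Therefore $|\Phi(\gamma+i\eta)|\le e^{h(\eta)}$.

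If $\operatorname{Im}\zeta=\tau b\ge0$, then
$$|\Phi(\zeta w)|=e^{-b}|\Phi(\zeta w-ibu)|\le e^{-b+b\,h(\tau w-u)}\le1 .$$
In the lower half-plane, $|\Phi(\zeta w)|\le e^{\beta|\operatorname{Im}\zeta|}$. So $\psi(\zeta)=e^{-i\beta\zeta/2}\Phi(\zeta w)$ is bounded by $e^{\beta|\operatorname{Im}\zeta|/2}$, and Bernstein's inequality gives $|\psi''(0)|\le\beta^2/4$. Since $\Phi(0)=1$ and $\partial_w\Phi(0)=ia$,
$$\operatorname{Re}\psi''(0)=-H_F(w,w)+a\beta-\beta^2/4 .$$
It follows that $H_F(w,w)\le a\beta$. ∎

**Proposition 9** *If a $(\pi/2,s)$-pair exists for some $s>0$, then $E^*$ has a facet.*

*Proof.* Let $\mathcal P$ be the set of all $(\pi/2,s)$-pairs. It is sequentially compact. If $(f,\Lambda)\in\mathcal P$ and $f(\gamma)=\pm1$, then $(\pm f(\cdot+\gamma),\Lambda-\gamma)\in\mathcal P$.

For $(f,\Lambda)\in\mathcal P$ define the finite set
$$U(\Lambda)=\{u:\ h(u)=1,\ \tfrac\pi2u\in\Lambda\}.$$
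By Lemma 5, its elements are extremal directions of $f$, and $\Lambda$ has no point with $h<\pi/2$. Since $\Lambda$ is locally finite and $\Lambda+\frac\pi2E^*=\hat{\mathbf R}^d$,
$$U(\Lambda)+E^*\ \text{ contains a neighborhood of }0.\tag{3}$$

*Step 1: degenerate directions.* Among the kernels of the forms $H_f$, $(f,\Lambda)\in\mathcal P$, choose one of largest dimension and call it $N$. It is a proper subspace, since $H_f(u,u)=1$ for $u\in U(\Lambda)$. Let $\mathcal P_N$ consist of the pairs with $N\subseteq\ker H_f$. This set is compact, and by maximality $\ker H_f=N$ on it.

Fix $(f,\Lambda)\in\mathcal P_N$. Call $\lambda\in\Lambda$ *thick* if $(\lambda+\frac\pi2E^*)\cap N$ has non-empty interior relative to $N$. Let $U'(\Lambda)$ be the set of $u\in U(\Lambda)$ for which $\frac\pi2u$ is thick. It is non-empty by (3). If $N=\{0\}$, it is all of $U(\Lambda)$.

Let $u\in U'(\Lambda)$. Then $h(u+n)\le1$ for all $n$ in a non-empty open subset of $N$. For these $n$,
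$$1=H_f(u+n,u+n)\le h(u+n)^2\le1,$$
so $u+n$ is an extremal direction. By analyticity,
$$f(tu+n)=\cos t\qquad(t\in\mathbf R,\ n\in N).$$
It follows that
$$\big((-1)^kf(\cdot+k\pi u+n),\ \Lambda-k\pi u-n\big)\in\mathcal P_N\qquad(k\in\mathbf Z,\ n\in N).\tag{4}$$

*Step 2: a lower bound for the Hessian.* Let $\bar h(w)=\min_{n\in N}h(w+n)$ and
$$\kappa=\min\{H_f(w,w):\ (f,\Lambda)\in\mathcal P_N,\ \bar h(w)=1\}.$$
The forms $H_f$ are positive definite modulo $N$. By compactness the minimum is attained and $\kappa>0$. We claim that, for all $(f,\Lambda)\in\mathcal P_N$ and all $w$,
$$\max_{u\in U'(\Lambda)}H_f(u,w)\ge\kappa\,\bar h(w).\tag{5}$$

Both sides depend only on $w$ modulo $N$, so we may assume that $h(w)=\bar h(w)>0$. The sets $(\lambda+\frac\pi2E^*)\cap N$ with $\lambda$ not thick form a locally finite family of closed, nowhere dense subsets of $N$. Choose $n_j\to0$ in $N$ outside their union. By (4), the pair $(f_j,\Lambda_j)=(f(\cdot+n_j),\Lambda-n_j)$ lies in $\mathcal P_N$.

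By (3) there are $u_j\in U(\Lambda_j)$ and $\tau_j>0$ with $h(u_j-\tau_jw)\le1$. The point $\lambda_j=n_j+\frac\pi2u_j$ of $\Lambda$ is thick, by the choice of $n_j$. Hence $u_j\in U'(\Lambda_j)$. Now (4), the definition of $\kappa$ and Lemma 8 give
$$\kappa\,\bar h(w)^2\le H_{f_j}(u_j,w)\,h(w).$$
Along a subsequence $\lambda_j$ is constant, and then $u_j$ converges to an element of $U'(\Lambda)$. This proves (5).

*Step 3: the facet.* Choose $(f,\Lambda)\in\mathcal P_N$ and $w_0$ that attain $\kappa$, with $h(w_0)=\bar h(w_0)=1$. Write $H=H_f$. Take $\xi$ such that $\xi\cdot w_0=1$ and $|\xi\cdot w|\le\bar h(w)$ for all $w$. Then $\xi$ annihilates $N$, and $\{\xi\cdot\gamma=1\}$ is a supporting hyperplane of $E^*$. The quadratic form $H(w,w)-\kappa(\xi\cdot w)^2$ is non-negative and vanishes at $w_0$. Therefore
$$H(w_0,w)=\kappa\,\xi\cdot w\qquad\text{for all }w.\tag{6}$$

Let $G=\{\gamma\in E^*:\xi\cdot\gamma=1\}$, which contains $w_0$, and let $V$ be the linear span of $G$. It suffices to show that $V=\hat{\mathbf R}^d$.

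Let $z$ be $H$-orthogonal to $V$. By (6), $\xi\cdot z=0$. By (5) and the finiteness of $U'(\Lambda)$, there is a single $u\in U'(\Lambda)$ such that
$$H(u,w_0+tz)\ge\kappa\,\bar h(w_0+tz)\tag{7}$$
for a sequence of positive $t$ tending to $0$. Letting $t\to0$ and using (6), we get $\xi\cdot u\ge1$. Hence $u\in G$, and so $H(u,z)=0$.

For any $t$ in the sequence, (7) now says that $\bar h(w_0+tz)\le1$. Thus $w_0+tz+n\in G$ for some $n\in N$. Pairing this vector with $z$ gives $tH(z,z)=0$, so $z\in N$. Since $H$ is positive definite modulo $N$, we conclude that $V+N=\hat{\mathbf R}^d$.

Finally, the argument with $z=0$ provides some $u\in U'(\Lambda)\cap G$. Then $u+n\in G$ for all $n$ in a non-empty open subset of $N$, whence $N\subseteq V$. So $V=\hat{\mathbf R}^d$, and $G$ is a facet. ∎

The following example completes the proof of Theorem 7. Its one-dimensional part is a variant of the classical examples associated with the constant $1/4$; see [7] and [10, Chapter 3].

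**Example 10** Suppose that $E^*$ has a facet. After a linear change of variables, the facet lies in $\{\gamma_1=1\}$ and has $e_1$ in its relative interior. Then $e_1\in E$, and $E^*\supseteq[-1,1]\times[-\eta,\eta]^{d-1}$ for some $\eta>0$. Put
$$T=\{0,-2,-4,\dots\}\cup\{1,3,5,\dots\},\qquad\Lambda=T\times\eta\mathbf Z^{d-1}.$$
This set is uniformly discrete and $\Lambda+E^*=\hat{\mathbf R}^d$. We show that it is not a Fourier frame for $PW_{E/4}$.

Suppose it has a lower frame bound $A>0$. If $b<1/4$, the segment $[-b,b]e_1$ is interior to $E/4$. We may therefore test on $g(\gamma_1)\psi(\gamma_2,\dots,\gamma_d)$, where $g\in PW_{[-b,b]}$ and $\psi$ has its spectrum in a sufficiently small cube. Parseval's formula for $\psi$ gives
$$\sum_{t\in T}|g(t)|^2\ge A\eta^{d-1}\|g\|_2^2 .$$
By density and the upper frame bound, this holds for all $g\in PW_{[-1/4,1/4]}$.

For $1/2<a<1$ define an element of that space by
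$$g_a(t)=\frac1{2\pi}\int_{-\pi}^{\pi}(1+e^{i\theta})^{a-1}e^{-i\theta t/2}\,d\theta .$$
Since $(1+z)^{a-1}$ belongs to the Hardy space $H^2$, we have $g_a(0)=1$ and $g_a(-2n)=0$ for $n\ge1$. The identity $(1+e^{i\theta})^{a-1}=e^{i(a-1)\theta}(1+e^{-i\theta})^{a-1}$ shows in the same way that $g_a(2n+2a)=0$ for $n\ge0$. Hence
$$|g_a(2n+1)|^2\le(2a-1)\int_{2n+1}^{2n+2a}|g_a'|^2,$$
and so
$$\sum_{t\in T}|g_a(t)|^2\le1+(2a-1)\frac{\pi^2}4\|g_a\|_2^2 .$$
As $a\downarrow1/2$ we have $\|g_a\|_2\to\infty$, which contradicts the lower bound.

## 4. EXAMPLES OF SAMPLING BEYOND THE CRITICAL BANDWIDTH

**Example 11** Let $d\ge2$ and let $E$ be the unit ball of $\ell^p$. For $1<p<\infty$ the set $E^*$ is strictly convex, so Theorem 7(c) holds. For $p=1$ and $p=\infty$, as for every polytope, Theorem 7(b) fails. Smoothness of $E$ is not necessary. The polar set of a circular cylinder in $\mathbf R^3$ is a double cone, which has no facet, so Theorem 7(c) holds for the cylinder.

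**Example 12** Let $D$ be the unit disc. Suppose that $\Lambda\subseteq\hat{\mathbf R}^2$ is $\delta$-separated and that every point of the plane is within distance $R$ of $\Lambda$. The sampling sets constructed in [3] on interleaving spirals are of this kind. Theorem 6 gives a Fourier frame for $PW_{rD}$ when $rR<1/4$. After scaling, Theorem 7 gives one in the strictly larger range $rR<r_D(\delta/R)$. For sampling along the entire spiral, which is a different problem, see [8].

**Example 13** The dependence on $\delta$ cannot be removed for any $E$. Take $u$ and $\xi\in E$ with $h(u)=\xi\cdot u=1$, and let $0<L<2$. Every point is within $h$-distance $L/2$ of the hyperplanes $\xi\cdot\gamma\in L(\mathbf Z+\frac12)$. So for all small $\delta$ their union contains a set $\Lambda\in\mathcal T_\delta$. Whenever it does, $(\cos(\xi\cdot\gamma),\frac\pi L\Lambda)$ is a $(\pi/L,\pi\delta/L)$-pair, and Lemma 3(b) gives
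$$r_E(\delta)\le\frac1{2L}.\tag{8}$$
Thus $r_E(\delta)\to1/4$ as $\delta\to0$.

## 5. BANDWIDTH BOUNDS

In this section $d\ge2$, and $\partial E^*$ is $C^2$ with positive Gaussian curvature. For $u\in\partial E^*$, let $T_u=\{v:\nabla h(u)\cdot v=0\}$, and let $Q_u$ be the Hessian of $h$ at $u$, viewed as a quadratic form on $T_u$. It is positive definite, and
$$h(tu+v)=|t|+\frac{Q_u(v)}{2|t|}+o(|v|^2),\qquad v\in T_u,\ v\to0,\tag{9}$$
uniformly in $u$ and for $t$ in compact subsets of $\mathbf R\setminus\{0\}$. Define
$$\Gamma_E=\inf_{u,Y,Y'}\ \sup_{v\in T_u}\Big(\min_{a\in Y}Q_u(v-a)+\min_{b\in Y'}Q_u(v-b)\Big),$$
where $u\in\partial E^*$ and $Y,Y'$ are non-empty $1$-separated subsets of $T_u$.

**Theorem 14** *Let $d\ge2$, and let $\partial E^*$ be $C^2$ with positive Gaussian curvature. Then $0<\Gamma_E<\infty$ and*
$$r_E(\delta)=\frac14+\frac{\Gamma_E}{16}\,\delta^2+o(\delta^2),\qquad\delta\to0 .$$
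*For the Euclidean unit ball, $1/4\le\Gamma_E\le2$ in every dimension $d\geq2$. For the unit disc $D$, $\Gamma_D=1/4$, so that*
$$r_D(\delta)=\frac14+\frac{\delta^2}{64}+o(\delta^2).$$

*Proof of the assertions about $\Gamma_E$.* Let $q_-$ and $q_+$ be the least and greatest eigenvalues of the forms $Q_u$. For the Euclidean ball both equal $1$. A point at distance $1/2$ from an element of $Y$ is at distance at least $1/2$ from $Y$, so $\Gamma_E\ge q_-/4$. Taking $Y=Y'$ to be a maximal $1$-separated set gives $\Gamma_E\le2q_+$. For the disc, $T_u$ is a line, and the sets $\mathbf Z$ and $\mathbf Z+\frac12$ give the value $1/4$.

*Proof of the upper estimate.* Let $\Gamma_E<\Gamma'<\Gamma''$, and choose $u,Y,Y'$ for which the supremum in the definition is at most $\Gamma'$. Put $L=2-\Gamma''\delta^2/2$. Let $\Lambda$ be the union of the sets $(k+\frac12)Lu+\delta Y$ for even $k$ and $(k+\frac12)Lu+\delta Y'$ for odd $k$. It is $\delta$-separated for small $\delta$.

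A point between two consecutive layers has $h$-distances
$$h(tu+\delta v_1)\quad\text{and}\quad h((L-t)u+\delta v_2)$$
to suitable points of those layers, where $0\le t\le L$ and $Q_u(v_1)+Q_u(v_2)\le\Gamma'$. If both distances exceeded $1$, we would have $t=1+O(\delta)$. By (9) their sum would then be at most $L+\Gamma'\delta^2/2+o(\delta^2)<2$, a contradiction. Hence $\Lambda\in\mathcal T_\delta$ for small $\delta$. Now (8), with $\xi=\nabla h(u)$, gives
$$r_E(\delta)\le\frac14+\frac{\Gamma''}{16}\delta^2+O(\delta^4).$$

*Proof of the lower estimate.* Suppose that $c>0$ and $r_E(\delta_n)\le\frac14+c\delta_n^2$ along a sequence $\delta_n\to0$. We must show that $\Gamma_E\le16c$. Put
$$\epsilon=\epsilon_n=2\pi c\,\delta_n^2,\qquad s^2=\frac{\pi}{8c}.$$
By Lemma 3(a) there are $(\frac\pi2+\epsilon,\,s\sqrt\epsilon)$-pairs $(f_n,\Lambda_n)$. Our goal is the inequality $s^2\Gamma_E\le2\pi$. We pass to subsequences freely, using the diagonal procedure where needed.

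*Step 1: magnification along a line.* By Lemma 5 there is $\lambda_n\in\Lambda_n$ with $\frac\pi2\le h(\lambda_n)\le\frac\pi2+\epsilon$. Let $u_n=\lambda_n/h(\lambda_n)$, and choose linear maps $J_n:\mathbf R^{d-1}\to T_{u_n}$ with $Q_{u_n}(J_ny)=|y|^2$. We may assume that $u_n\to u$, $J_n\to J$ and $f_n\to f$. We write $(t,y)$ for the point $tu_n+J_ny$, and for $tu+Jy$ when dealing with $f$.

The function $f_n(t,0)$ has derivative bounded by $1$ and a zero in $[\frac\pi2,\frac\pi2+\epsilon]$. So $f_n(\frac\pi2,0)\le\epsilon$. Formula (2) at $z=\pi/2$ gives $\sum_{j\neq0}\Delta_j/j^2=O(\epsilon)$ for this function. Using (2) again, we get
$$f_n(t,0)=\cos t+O(\epsilon)$$
locally uniformly for $t\in\mathbf C$, and hence also for derivatives in $t$. In particular, $u$ is an extremal direction of $f$.

Next, $\nabla_yf_n(t,0)=O(\sqrt\epsilon)$ for each fixed $t\in\frac\pi2\mathbf Z$. For $t=k\pi$, this holds because $1-(-1)^kf_n$ is non-negative, has bounded second derivatives, and is $O(\epsilon)$ at that point. For $t=(k+\frac12)\pi$, we have $|\partial_tf_n|=1-O(\epsilon)$, while Bernstein's inequality and (9) give
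$$|\partial_tf_n\pm\sqrt\epsilon\,\partial_{y_i}f_n|\le h(1,\pm\sqrt\epsilon\,e_i)=1+O(\epsilon).$$

By Taylor's formula we may therefore assume that, for every $k\in\mathbf Z$ and locally uniformly in $(\tau,y)$,
$$\begin{aligned}\epsilon^{-1}\big(1-(-1)^kf_n(k\pi+\epsilon\tau,\sqrt\epsilon\,y)\big)&\to m_k(y),\\ \epsilon^{-1}(-1)^kf_n\big((k+\tfrac12)\pi+\epsilon\tau,\sqrt\epsilon\,y\big)&\to P_k(y)-\tau .\end{aligned}\tag{10}$$
Here $m_k\ge0$ and $P_k$ are polynomials of degree at most $2$. Their Hessians are
$$S_k=-(-1)^k\nabla_y^2f(k\pi,0)\ge0,\qquad p_k=(-1)^k\nabla_y^2f((k+\tfrac12)\pi,0).$$
They are bounded in $k$, and we also regard them as quadratic forms. Being a non-negative polynomial of degree at most $2$, $m_k$ attains its minimum $\mu_k\ge0$ at some $y_k$. Thus $m_k(y)=\mu_k+\frac12S_k(y-y_k)$.

*Step 2: the basic inequality.* Given $a,b\in\mathbf R^{d-1}$, put
$$y=\frac{a+b}2,\qquad\sigma=\frac{a-b}\pi,\qquad\nu=h(1,\sqrt\epsilon\,\sigma)=1+\frac\epsilon2|\sigma|^2+o(\epsilon).$$
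Apply (1) to
$$g(t)=(-1)^kf_n\big(k\pi+t/\nu,\ \sqrt\epsilon\,(y+t\sigma/\nu)\big).$$
By (10),
$$\frac{g(\pi/2)}\epsilon\to P_k(a)+\frac\pi4|\sigma|^2,\qquad \frac{g(-\pi/2)}\epsilon\to-P_{k-1}(b)+\frac\pi4|\sigma|^2,\qquad\frac{\Delta_j}\epsilon\to m_{k+j}(y+j\pi\sigma).$$
Fatou's lemma yields
$$P_k(a)-P_{k-1}(b)+\frac{|a-b|^2}{2\pi}\ \ge\ \frac4\pi\Big(\sum_{j\ne0}\omega_j\,m_{k+j}\big(y+j(a-b)\big)-m_k(y)\Big).\tag{11}$$

*Step 3: $S_k\to0$ and $p_k\to0$ as $k\to+\infty$.* Replace $(a,b)$ by $(Ra,Rb)$ in (11), divide by $R^2/2$, and let $R\to\infty$. Fatou's lemma gives
$$p_k(a)-p_{k-1}(b)+\frac{|a-b|^2}{\pi}\ \ge\ \frac4\pi\Big(\sum_{j\ne0}\omega_j\,S_{k+j}\big(y+j(a-b)\big)-S_k(y)\Big).\tag{12}$$
Taking $k=0$ and $b=-a$, and noting that $4j^2\omega_j\ge1$, we obtain $\sum_j\|S_j\|<\infty$.

Taking $b=a$, we see that the bounded sequence $p_k+\frac4\pi\sum_{j=0}^kS_j$, $k\geq0$, is increasing. So $p_k$ converges to a form $p$. By (12), $p(a)-p(b)+|a-b|^2/\pi\ge0$ for all $a,b$. This expression vanishes at $a=b$, so its gradient in $a$ vanishes there, which forces $p=0$.

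*Step 4: choice of indices.* Inequality (11) with $k=0$ and $a=b=0$ gives $\sum_{j\ne0}\mu_j/j^2<\infty$. Put
$$D_k=\sum_{j\ne0}\omega_j\mu_{k+j}-\mu_k .$$
We claim that
$$\limsup_{k\to+\infty}D_k\ge0.\tag{13}$$

Let $\eta>0$. By the convergence of the series, there are arbitrarily large integers $M$ with $\mu_{2M}<\eta M$. Set
$$W(j)=\eta M\min\{1,(j-2M)^2/M^2\}.$$
Then $\mu_j+W(j)$ attains its minimum over $\mathbf Z$ at some $k$ with $M<k<3M$. At this $k$,
$$W(k+j)+W(k-j)-2W(k)\le2\eta M\min\{1,j^2/M^2\}.$$
Since $\mu_{k+j}-\mu_k\ge W(k)-W(k+j)$ and $\omega_j\le1/(3j^2)$, it follows that
$$D_k\ge-2\eta M\sum_{j\ge1}\omega_j\min\{1,j^2/M^2\}\ge-\frac43\eta .$$
This proves (13).

*Step 5: the covering property in the limit.* For each $k$, let $Y_k$ be a weak limit of the sets
$$\big\{a:\ (t,\sqrt\epsilon\,a)\in\Lambda_n\ \text{ for some $t$ with }\ |t-(k+\tfrac12)\pi|\le\epsilon^{3/4}\big\}.$$
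Since $\epsilon^{3/4}=o(\sqrt\epsilon)$, the set $JY_k$ is $s$-separated.

By (9) and strict convexity, the norm in the limiting coordinates satisfies $h(t,y)^2\ge t^2+c_0|y|^2$ for some $c_0>0$. From now on $k$ is so large that
$$\|S_k\|<\min\{c_0,1/2\},\qquad\|p_k\|,\ \|p_{k-1}\|\le1/\pi .$$
For $f^{(k)}=(-1)^kf(\cdot+k\pi u)$, the form $H_{f^{(k)}}$ is $t^2+S_k(y)$. The mixed terms vanish because this form is at most $h^2$, with equality at $(1,0)$, and $h(1,y)^2=1+O(|y|^2)$. So the only extremal directions of $f^{(k)}$ are $\pm u$. By Lemma 5, the only zeros of $f$ within $h$-distance $\pi/2$ of $(k\pi,0)$ are $((k\pm\frac12)\pi,0)$.

Fix $z\in\mathbf R^{d-1}$ and $\tau\in\mathbf R$. Some point of $\Lambda_n$ lies within $h$-distance $\frac\pi2+\epsilon$ of $(k\pi+\epsilon\tau,\sqrt\epsilon\,z)$. Along a subsequence these points converge to one of the two zeros just found.

Suppose first that they have the form $((k+\frac12)\pi+\theta,v)$ with $\theta,v\to0$. Since $f_n$ vanishes there, the mean value theorem and Step 1 give
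$$|\theta|=(1+o(1))\,|f_n((k+\tfrac12)\pi,v)|\le\big(\tfrac12\|p_k\|+o(1)\big)|v|^2+O(\epsilon+\sqrt\epsilon\,|v|).$$
By (9), the bound on the distance reads
$$\theta-\epsilon\tau+\big(\tfrac1\pi+o(1)\big)|v-\sqrt\epsilon\,z|^2\le\epsilon .$$
As $\frac12\|p_k\|<\frac1\pi$, these two inequalities imply $v=O(\sqrt\epsilon)$ and $\theta=O(\epsilon)$. Along a further subsequence, $v/\sqrt\epsilon\to a\in Y_k$, and $\theta/\epsilon\to P_k(a)$ by (10). Hence
$$\Phi_z(a):=P_k(a)+\frac{|a-z|^2}\pi\le1+\tau .$$
If the points converge to the other zero, the same argument gives $b\in Y_{k-1}$ with
$$\Psi_z(b):=-P_{k-1}(b)+\frac{|b-z|^2}\pi\le1-\tau .$$
One of these alternatives holds for every real $\tau$, and both $\Phi_z$ and $\Psi_z$ are bounded below. Therefore $Y_k$ and $Y_{k-1}$ are non-empty, and
$$\inf_{Y_k}\Phi_z+\inf_{Y_{k-1}}\Psi_z\le2\qquad\text{for all }z.\tag{14}$$

*Step 6: conclusion.* For arbitrary $a,b$ and $y=(a+b)/2$, the sum $\Phi_z(a)+\Psi_z(b)$ equals the left side of (11) plus $\frac2\pi|y-z|^2$. Using $m_{k+j}\ge\mu_{k+j}$ and $\|S_k\|\le1/2$, we find
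$$\begin{aligned}\Phi_z(a)+\Psi_z(b)&\ge\frac4\pi D_k+\frac2\pi\big(|y-z|^2-S_k(y-y_k)\big)\\&\ge\frac4\pi D_k-\frac4\pi\|S_k\|\,|z-y_k|^2.\end{aligned}\tag{15}$$

Let $a_k(z)$ and $b_k(z)$ minimize $\Phi_z$ and $\Psi_z$ over $\mathbf R^{d-1}$. They are affine in $z$, with linear parts $(I+\frac\pi2p_k)^{-1}$ and $(I-\frac\pi2p_{k-1})^{-1}$, which tend to $I$. Put $\eta_k=\frac12\max\{\|p_k\|,\|p_{k-1}\|\}$. Then
$$\Phi_z(a)\ge\Phi_z(a_k(z))+\big(\tfrac1\pi-\eta_k\big)|a-a_k(z)|^2,$$
and similarly for $\Psi_z$. Combine this with (14), and with (15) at the two minimizers. For $z=y_k+\zeta$ we obtain
$$\big(\tfrac1\pi-\eta_k\big)\Big[\operatorname{dist}\big(a_k(y_k+\zeta),Y_k\big)^2+\operatorname{dist}\big(b_k(y_k+\zeta),Y_{k-1}\big)^2\Big]\le2-\frac4\pi D_k+\frac4\pi\|S_k\|\,|\zeta|^2 .$$

By (13), we can let $k\to+\infty$ along a sequence on which $\liminf D_k\ge0$. We may also assume that $Y_k-a_k(y_k)$ and $Y_{k-1}-b_k(y_k)$ converge weakly to sets $Y$ and $Y'$. Step 3 then gives
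$$\operatorname{dist}(\zeta,Y)^2+\operatorname{dist}(\zeta,Y')^2\le2\pi\qquad\text{for all }\zeta\in\mathbf R^{d-1}.$$
The sets $s^{-1}JY$ and $s^{-1}JY'$ are non-empty $1$-separated subsets of $T_u$, and $Q_u(Jy)=|y|^2$. Hence $\Gamma_E\le2\pi/s^2=16c$. ∎
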